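# On the Second-order Barrier for Exact Convex Models of Energy-efficient Train Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Feng and Wu studied the exactness of a convex relaxation of energy-efficient train control (EETC), discretized by the backward Euler rule. We determine how far that discretization can be improved without losing exactness. We consider Runge–Kutta schemes with positive weights $b_k$ on fine uniform meshes. The train starts at rest or slowly, it can hold every speed up to the line limit, and the marginal price of time lies in an explicit interval.

The relaxation is exact for all such journeys if and only if every coefficient vector $w$ used to check a speed limit satisfies $0\le w_k\le b_k$. Consequently, a scheme that always preserves exactness and imposes the limit at every stage has order at most two. The midpoint rule attains this bound. For each such stage-wise scheme of higher order, we construct a train and a line on which every relaxed optimum exceeds the power rating by a fixed factor, on all sufficiently fine meshes. For five common collocation schemes, the urban train of Lu, Feng and Wu already gives an example.

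## 1 Introduction

EETC asks for the speed profile that completes a journey on time with the least energy. Indirect methods derive the driving regimes from the maximum principle [4, 5]. Direct methods discretize the journey and solve a mathematical program.

Among direct methods, pseudospectral collocation offers high order [6], and convex relaxation offers global optimality whenever it is exact. Building on Jibrin et al. [3], Feng, Wu and Lu [2] proposed a second-order cone relaxation, whose exactness is the subject of [1]. Their discretization has order one. It is natural to ask whether a higher-order scheme can be substituted, so as to obtain both advantages.

Moehle [7], Heuts and Donkers [8], and Ardizzoni et al. [9] have since proved exactness for related vehicle models, each for a particular formulation. It is also known that discretization can spoil a lossless convexification. Luo, Echigo and Açıkmeşe [10] bound the number of failing grid points for piecewise constant controls, and Kiami [11] treats piecewise linear controls. To our knowledge, the schemes that preserve exactness have not been characterized.

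This paper gives such a characterization for EETC and derives an order barrier from it. The closest analogues are the barriers for contractive Runge–Kutta methods [12] and the study of strong stability for a scheme together with its adjoint [13]. Those results concern stability of time stepping. We borrow the transformed adjoint equations of Hager [14] and the classical reading of the costate as a switching function [4, 5].

Section 2 sets up the models. Section 3 states and proves the theorems. Section 4 evaluates them for the train of [1], and Section 5 concludes.

## 2 Two EETC Models for a General Scheme

### 2.1 The non-convex model

A line of length $D$ is cut into $N$ segments of length $h=D/N$. A **scheme** consists of:

- a real $s\times s$ matrix $(a_{jk})$, with nodes $\xi_j=\sum_k a_{jk}$;
- weights $b_j>0$ with $\sum_j b_j=1$;
- a finite nonempty set $W\subset\mathbb R^s$ of **checks**, at which speed limits are imposed.

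Stage $j$ of segment $n$ carries a speed $v_{nj}>0$, a reciprocal speed $\alpha_{nj}$, a squared speed $\beta_{nj}$ and an effort $F_{nj}$. With Davis coefficients $A,B,C\ge0$ and gradient force $G_{nj}$, the net force is

$$K_{nj}=F_{nj}-A-Bv_{nj}-C\beta_{nj}-G_{nj}. \tag{1}$$

For a train of mass $M$ with initial squared speed $\beta_0=v_0^2$, the energy balance is

$$\beta_{nj}=\beta_{n-1}+\frac{2h}{M}\sum_k a_{jk}K_{nk},\qquad \beta_n=\beta_{n-1}+\frac{2h}{M}\sum_k b_kK_{nk}. \tag{2}$$

The speed, force and power limits are

$$\beta_{n-1}+\frac{2h}{M}\sum_k w_kK_{nk}\le V_{n,w}^2\qquad(w\in W), \tag{3}$$

$$|F_{nj}|\le F_{\max},\qquad -P_b\alpha_{nj}\le F_{nj}\le P_t\alpha_{nj}. \tag{4}$$

As in [1], the final speed is not prescribed. For efficiencies $\eta_t,\eta_b\in(0,1]$, put $e_t=1/\eta_t$, $e_b=\eta_b$ and $e(F)=\max(e_tF,e_bF)$. **Model A** is

$$\text{minimize }\sum_{n,j}hb_j\,e(F_{nj})\quad\text{subject to}\quad\sum_{n,j}hb_j\alpha_{nj}=T, \tag{5}$$

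together with (1)–(4) and

$$\alpha_{nj}=1/v_{nj},\qquad\beta_{nj}=v_{nj}^2. \tag{6}$$

### 2.2 The relaxed model

**Model B** is the convex program obtained by replacing (6) with

$$\alpha_{nj}\ge1/v_{nj},\qquad\beta_{nj}\ge v_{nj}^2. \tag{7}$$

It is **exact** if all its optimal solutions satisfy (6). The choice $s=1$, $a_{11}=b_1=1$, $W=\{1\}$ gives the models of [1], except that we also impose $\beta\ge v^2$ on the last segment.

The **priced problem** drops the time constraint from Model B and minimizes

$$J=\sum_{n,j}hb_j\big(e(F_{nj})+\lambda\alpha_{nj}\big).$$

We say that $T$ has **price** $\lambda$ if some minimizer of $J$ has journey time $T$. The optimal solutions of Model B are then precisely the minimizers of $J$ with that journey time. The price is the marginal energy saved per extra second.

### 2.3 Properties of a scheme

The **overshoot** of a vector and of a scheme are

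$$\gamma(w)=\max_k\max\Big\{0,\ -\frac{w_k}{b_k},\ \frac{w_k}{b_k}-1\Big\},\qquad\Gamma=\max_{w\in W}\gamma(w). \tag{8}$$

A scheme is **safe** if each row of $(a_{jk})$ lies in the convex hull of $W\cup\{0,b\}$. A constant limit that holds at the checks and at both ends of a segment then holds at every stage. The usual transcription takes the rows themselves as checks and is safe. The **order** of a scheme is the classical order of the Runge–Kutta method $(a,b)$.

A **setting** fixes the train, $D$, $v_0$, $\lambda$, and two ranges $[V_-,V]\subset(0,\infty)$ and $[G_-,G_+]$. Its instances have arbitrary limits $V_{n,w}$ and gradient forces $G_{nj}$ in these ranges, and a journey time of price $\lambda$. We write $R(v)=A+Bv+Cv^2$.

A scheme is **lossless** if, for each setting satisfying Assumptions 1 and 2 below, there is $h_0>0$ such that Model B is exact for all instances with $h<h_0$.

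## 3 Proof of Exactness and of Its Limits

**Theorem 1.** *A scheme is lossless if and only if $\Gamma=0$, that is, $0\le w_k\le b_k$ for all $w\in W$ and all $k$.*

**Theorem 2.** *Let $\gamma>0$, and suppose that some $w\in W$ has $w_k=-\gamma b_k$ or $w_k=(1+\gamma)b_k$. Put $P=P_t$ in the first case and $P=P_b$ in the second. Take a setting satisfying Assumptions 1 and 2, with $V_-=U$ and*

$$\begin{gathered}\frac{P}{F_{\max}}<U<V,\qquad D\min\{A+G_+,\,-G_--R(U)\}>MU^2,\\ e_t(BU^2+2CU^3)<\lambda<\gamma P(e_t-e_b).\end{gathered} \tag{9}$$

*Let $p=\lceil N/2\rceil$. Set the gradient force to $G_-$ for $n\le p$ and to $G_+$ for $n>p$. Set $V_{p,w}=U$ and all other limits to $V$. There is $\kappa>0$ such that, for all small $h$ and every $T$ of price $\lambda$:*

1. *Every optimum of Model B has $|F_{pk}|=F_{\max}$ and $\beta_{pk}=U^2+O(h)$. It thus requires the power $F_{\max}U+O(h)>P$.*
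2. *Any feasible point of Model A uses at least $\kappa h$ more energy than the optimum of Model B.*

**Theorem 3.** *A safe scheme of order at least three has $s\ge2$ and*

$$\Gamma\ge\frac12\Big(\frac{s}{\sqrt{s^2-1}}-1\Big).$$

*This bound is attained for every $s\ge2$. The largest order of a safe lossless scheme is exactly two.*

**Assumption 1.** The train can hold every speed up to $V$:

$$R(V)+G_+<\min(F_{\max},P_t/V),\qquad -A-G_-<\min(F_{\max},P_b/V).$$

Also $0\le v_0<\min(V_-,P_b/F_{\max})$. A start from rest is admitted only if all $\xi_j>0$.

**Assumption 2.** The price satisfies $e_tBV^2<\lambda\le e_bP_b$.

**Remark 1.** Model B can gain force by raising $\alpha$, at a cost of $\lambda/P$ per unit of work. At a speed restriction, the costate may jump from its braking value $e_b$ to its traction value $e_t$. If $\Gamma>0$, a stage costate overshoots this jump, which can make the extra force worth its cost.

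**Remark 2.** We do not use the theorem of [1]. Its proof lowers $\alpha$ at fixed effort, which is infeasible when a power bound is active.

We use the following conventions.

- Units are chosen so that $M=2$, and $h$ is always sufficiently small.
- Constants may depend on the scheme, the setting and fixed auxiliary parameters. They do not depend on $h$ or on the instance.
- We write $\omega_n=v_0^2+nh$ and $x^+=\max(x,0)$, and often omit stage indices.

### 3.1 Multipliers and their bounds

This subsection applies to every scheme, under Assumptions 1 and 2.

At a feasible point, $|K_{nj}|=O(1+\beta_{nj})$. Comparing (2) with any one check gives

$$\max_j\beta_{nj}\le V^2+O(h)\big(1+\max_j\beta_{nj}\big).$$

Hence $K=O(1)$. The squared speeds at the ends, stages and checks of segment $n$ therefore differ by $O(h)$. They are $O(\omega_n)$ and at most $V^2+O(h)$.

Fix $\hat V>V$ for which the strict inequalities involving $V$ in both assumptions still hold. All stages have $v\le\sqrt\beta\le\hat V$. Thus, for some constant $\delta>0$,

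$$F=\min(F_{\max},P_t\alpha)\Rightarrow K\ge\delta,\qquad F=-\min(F_{\max},P_b\alpha)\Rightarrow K\le-\delta. \tag{10}$$

Choose $0<\delta_0<\delta$ with $v_0^2+\delta_0D<V_-^2$. Define a reference point by

$$K^\circ=\delta_0,\qquad\beta^\circ_{nj}=v_0^2+\delta_0h(n-1+\xi_j),\qquad v^\circ=\tfrac12\sqrt{\beta^\circ},\qquad\alpha^\circ=2/v^\circ,$$

with $F^\circ$ given by (1). It is strictly feasible for the priced problem. Its slack is at least a positive constant in (3) and (4), and at least a constant multiple of $\omega_n$ in $\beta\ge v^2$.

Sublevel sets of $J$ are compact, so a minimizer exists. By Slater's condition, there are multipliers valid for all minimizers. Write the Lagrangian as

$$\begin{aligned}L=J&+\sum_{n,j}hb_j\Big[\Theta(K-F+A+Bv+C\beta+G)+g\Big(\beta_{nj}-\beta_{n-1}-h\sum_ka_{jk}K_{nk}\Big)\\&\qquad+q(v^2-\beta)+\sigma(1/v-\alpha)+\mu^t(F-P_t\alpha)-\mu^b(F+P_b\alpha)\\&\qquad+\nu^t(F-F_{\max})-\nu^b(F+F_{\max})\Big]\\&+\sum_n\theta_n\Big(\beta_n-\beta_{n-1}-h\sum_kb_kK_{nk}\Big)+\sum_{n,w}m_{n,w}\Big(\beta_{n-1}+h\sum_kw_kK_{nk}-V_{n,w}^2\Big),\end{aligned}$$

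where $q,\sigma,\mu,\nu,m\ge0$. Put $m_n=\sum_wm_{n,w}$. Stationarity gives

$$\theta_{n-1}=\theta_n+h\sum_jb_jg_{nj}-m_n,\qquad\theta_N=0, \tag{11}$$

$$\Theta_{nk}=\theta_n+h\sum_j\frac{b_ja_{jk}}{b_k}g_{nj}-\sum_wm_{n,w}\frac{w_k}{b_k}, \tag{12}$$

$$g=q-C\Theta,\qquad\sigma=\lambda-P_t\mu^t-P_b\mu^b,\qquad2qv^3=\sigma-\Theta Bv^2, \tag{13}$$

$$\mu^t+\nu^t=(\Theta-e_t)^+,\qquad\mu^b+\nu^b=(e_b-\Theta)^+. \tag{14}$$

For $n=1$, equation (11) defines $\theta_0$. Equation (14) uses that an upper effort bound can be active only when $F>0$, and a lower one only when $F<0$.

Stationarity in $F$ also shows that $F>0$ implies $\Theta\ge e_t$, and $F<0$ implies $\Theta\le e_b$. By (10) and (14), $\Theta>e_t$ implies $K\ge\delta$, and $\Theta<e_b$ implies $K\le-\delta$. Any stage with $\sigma q>0$ satisfies (6).

**Lemma 1.** *At any minimizer the following hold.*

*(a) Fix $\varepsilon>0$. On segments with $\omega_n\ge\varepsilon$, the quantities $\theta_{n-1},\theta_n,\Theta_{nj},g_{nj}$ and $1/\beta_{nj}$ are $O(1)$.*

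*(b) There is a constant $\varepsilon_0>0$ such that $\sigma q>0$ at all stages with $\omega_n<\varepsilon_0$.*

*Proof.* Take the terms of $L$ belonging to the first $n$ segments and subtract $\theta_n\beta_n$. This convex function is stationary at the minimizer, so its value there is at most its value at the reference point.

On these segments the reference cost is $O(\sqrt{nh})$, and the minimizer's cost is at least $-O(nh)$. Also $|\beta_n-\beta_n^\circ|=O(nh)$. Complementary slackness, the reference slacks and (14) now give

$$S_n:=\sum_{i\le n}\Big[m_i+h\sum_j\big(\omega_iq_{ij}+(\Theta_{ij}-e_t)^++(e_b-\Theta_{ij})^+\big)\Big]=O\big(\sqrt{nh}+nh|\theta_n|\big). \tag{15}$$

In particular $S_N=O(1)$, so $\sum m_n$ and $\sum h|\Theta_{nj}|$ are $O(1)$. Put $Q_n=\sum_{i\ge n}\sum_jhq_{ij}$. Then $Q_n=O(1/\omega_n)$, and (11)–(13) give

$$|\theta_{n-1}|+|\theta_n|+|\Theta_{nj}|=O(1+Q_n). \tag{16}$$

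(a) We may assume $\varepsilon<D/2$. In the region $\omega_n\ge\varepsilon$, equation (16) bounds $\theta$ and $\Theta$. Hence there is a constant $z_0>0$ such that any stage there with $\beta\le z_0$ has $\Theta Bv^2\le\lambda/2$ and $\min(P_t,P_b)\alpha>F_{\max}$. At such a stage $\sigma=\lambda$ and $q\ge\lambda/(4\beta^{3/2})$.

Suppose a stage in this region has $\beta=z\le z_0/2$. Stages $i$ segments away have $\beta\le z+c(i+1)h$ for a constant $c>0$. On at least one side, they stay in the region and below $z_0$ over a fixed distance $\ell>0$. The bound on $Q_n$ gives

$$O(1)\ge\sum_{0\le i\le\ell/h}\frac{h}{(z+c(i+1)h)^{3/2}}\ge\frac2c\Big(\frac1{\sqrt{z+ch}}-\frac1{\sqrt{c\ell}}\Big).$$

Thus $z$ is bounded away from zero. At each stage either $q=0$ or $v^2=\beta$, so (13) bounds $q$ and $g$.

(b) If $v_0>0$, take $\varepsilon_0=v_0^2$. Now let $v_0=0$, so that $\sum_nhQ_n\le S_N=O(1)$.

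Given a small $\rho>0$, choose $\varepsilon_0<\rho$ so that $\rho\log(\rho/\varepsilon_0)$ exceeds twice this bound. Some $p$ with $\varepsilon_0\le ph\le\rho$ then has $phQ_p\le\rho$. Otherwise, summing $hQ_n>\rho/n$ over that range would contradict the bound.

By (15) and (16), $S_p=O(\sqrt\rho)$, with a constant independent of $\rho$. For $n\le p$ we obtain

$$nhQ_n\le S_p+phQ_p=O(\sqrt\rho).$$

On these segments, therefore, $\beta=O(\rho)$ and $|\Theta|\beta=O(\sqrt\rho)$. For small $\rho$ the power bounds are inactive and $\sigma=\lambda>\Theta Bv^2$. Hence $q>0$. ∎

Wherever Lemma 1(a) applies, the adjoint equations become

$$\theta_{n-1}=\theta_n-m_n+O(h),\qquad\Theta_{nk}=\theta_n-\sum_wm_{n,w}\frac{w_k}{b_k}+O(h). \tag{17}$$

### 3.2 Part 1: schemes without overshoot are lossless

Let $\Gamma=0$. Then (17) gives

$$\theta_{n-1}-O(h)\le\Theta_{nk}\le\theta_n+O(h). \tag{18}$$

Choose $\varepsilon\le\varepsilon_0$ so small that $\beta_n\ge\frac12(P_b/F_{\max})^2$ implies $\omega_n\ge\varepsilon$.

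Suppose that a stage of segment $p$ has $\sigma q=0$, and mark its values with bars. By Lemma 1(b), $\omega_p\ge\varepsilon$. Put $\tau=\bar\Theta^+$. Whichever of $\bar\sigma$ and $\bar q$ vanishes, (13) yields $\bar\sigma=\tau B\bar v^2$. Thus

$$\lambda=P_t\bar\mu^t+P_b\bar\mu^b+\tau B\bar v^2.$$

Since $\lambda>e_tB\hat V^2$, one of two cases occurs.

- **Traction case:** $\tau=\bar\Theta>e_t$, and $\lambda\le P_t(\tau-e_t)+\tau B\bar v^2$.
- **Braking case:** $\bar\mu^b>0$, $\tau<e_b$, and $\lambda\le P_b(e_b-\tau)+\tau B\bar v^2$.

The inequalities follow from (14), except when $\bar\Theta<0$, where we use $\lambda\le e_bP_b$. They imply $\tau\ge e_t+d$ and $\tau\le e_b-d$, respectively, for a constant $d>0$.

**Lemma 2.** *Consider a stage with $\omega_n\ge\varepsilon$ and $\beta>\bar\beta$. Assume $\Theta>e_t$ in the traction case and $\Theta<e_b$ in the braking case. Then $g\le c|\Theta-\tau|$ for a constant $c$.*

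*Proof.* Since $\tau\ge0$, we have $-C\Theta\le C|\Theta-\tau|$. It remains to bound $q$, and we may assume $q>0$. Then $v=\sqrt\beta>\bar v$. By (13) and Lemma 1(a), it is enough to show

$$\sigma\le\tau B\bar v^2+\max(P_t,P_b)|\Theta-\tau|. \tag{19}$$

This is clear if $\sigma=0$. It is also clear in the traction case with $\bar\mu^t=0$, since then $\sigma\le\lambda=\tau B\bar v^2$.

Otherwise $\alpha=1/v<\bar\alpha$, and the relevant power bound, with rating $P$, is active at the barred stage. Hence $P\alpha<P\bar\alpha\le F_{\max}$, so the corresponding force bound is inactive at the present stage. By (14), $\sigma$ equals $\lambda-P_t(\Theta-e_t)$ or $\lambda-P_b(e_b-\Theta)$, respectively. The inequality for $\lambda$ in each case gives (19). ∎

**The traction case is impossible.** Put $r_n=(\tau-\theta_n)^+$ for $n\ge p$. By (18), $r_p=O(h)$.

Proceed forward for as long as $r_{n-1}\le d/2$. By (18), all stages of segment $n$ have $\Theta>e_t$, so $\beta_n\ge\beta_{n-1}+\delta h$. After a bounded number of segments, all stages therefore have $\beta>\bar\beta$. On each of these first segments, (11) shows that $r$ grows by at most $O(h)$.

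On a later segment, either $r_n=0$, or (18) gives $|\Theta_{nj}-\tau|\le r_{n-1}+O(h)$. In both cases, Lemma 2 and (11) give

$$r_n\le(1+ch)r_{n-1}+ch^2 \tag{20}$$

for a constant $c$. There are at most $D/h$ steps, so $r_n=O(h)$ throughout. The condition $r\le d/2$ thus persists to the end of the line. We obtain $\theta_N\ge\tau-O(h)>0$, contradicting (11).

**The braking case is impossible.** Here $P_b\bar\alpha\le F_{\max}$, so $\bar\beta\ge(P_b/F_{\max})^2$. Put $r_n=(\theta_n-\tau)^+$ for $n\le p-1$. By (18), $r_{p-1}=O(h)$.

Proceed backward for as long as $r_n\le d/2$ and $\beta_n\ge\beta_{p-1}$. Then $\omega_n\ge\varepsilon$, and (18) gives $\Theta_{nj}<e_b$. Hence $\beta_{n-1}\ge\beta_n+\delta h$. After a bounded number of steps, each adding at most $O(h)$ to $r$, all stages have $\beta>\bar\beta$.

From then on, either $r_{n-1}=0$ or $|\Theta_{nj}-\tau|\le r_n+O(h)$. Lemma 2 and (11) give (20) with $r_n$ and $r_{n-1}$ interchanged. The induction therefore reaches the start of the line, where

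$$v_0^2\ge\beta_{p-1}\ge(P_b/F_{\max})^2-O(h).$$

This contradicts Assumption 1.

Every stage thus has $\sigma q>0$, which proves sufficiency in Theorem 1. ∎

### 3.3 Part 2: overshoot destroys exactness

We prove Theorem 2. At a stage with $\beta\le U^2+O(h)$ and $\Theta\in[e_b,e_t]$, equations (9), (13) and (14) give

$$g=\frac{\lambda-\Theta(Bv^2+2Cv^3)}{2v^3}>0. \tag{21}$$

All squared speeds in segment $p$ are at most $U^2+O(h)$. Fix $0<\zeta<(e_t-e_b)/3$ so small that

$$\nu_0:=\gamma(e_t-e_b)-\lambda/P-(2+3\gamma)\zeta>0.$$

**After the restriction, $\theta_p>e_t-\zeta$.** Suppose not. We show inductively that $\beta_n\le\beta_p$ and $\theta_n\le e_t-\zeta$ for all $n\ge p$.

Assume both hold at $n-1$, where $n>p$. Since $U<V$, no check of segment $n$ is active. By (17), $\theta_n$ and all $\Theta_{nj}$ equal $\theta_{n-1}+O(h)$. Thus $F\le0$ and $K\le-(A+G_+)<0$ on this segment. If $\theta_n>e_t-\zeta$, all $\Theta_{nj}$ would lie in $[e_b,e_t]$. Then (11) and (21) would give $\theta_n<\theta_{n-1}$, a contradiction.

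The induction yields $\beta_N\le U^2-(A+G_+)D/2+O(h)$. By (9) this is negative by a fixed margin, which contradicts $\beta_{Nj}>0$.

**Before the restriction, $\theta_{p-1}<e_b+\zeta$.** Suppose not. Put $k_0=-G_--R(U)$, and choose $\varepsilon>0$ with $k_0(D/2-\varepsilon)>U^2$.

Proceed backward through the segments $n<p$ with $nh\ge\varepsilon$, assuming $\beta_n\le\beta_{p-1}$ and $\theta_n\ge e_b+\zeta$. Again $m_n=0$. Hence $\Theta_{nj}>e_b$, so $F\ge0$ and $K\ge k_0-O(h)$. If $\theta_{n-1}<e_b+\zeta$, then (21) would apply and give $\theta_{n-1}>\theta_n$, a contradiction.

The induction ends at a squared speed of at most $U^2-k_0(D/2-\varepsilon)+O(h)$. This is again negative by a fixed margin, which is impossible.

**At the restriction, the force bound is active.** Only the check $w$ can be active in segment $p$. By (17),

$$m:=m_{p,w}=\theta_p-\theta_{p-1}+O(h)\ge e_t-e_b-3\zeta>0.$$

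This check is therefore active, and $\beta_{pk}=U^2+O(h)$. If $w_k=-\gamma b_k$, then

$$\Theta_{pk}=\theta_p+\gamma m+O(h)\ge e_t+\lambda/P_t+\nu_0.$$

If $w_k=(1+\gamma)b_k$, then

$$\Theta_{pk}=\theta_{p-1}-\gamma m+O(h)\le e_b-\lambda/P_b-\nu_0.$$

Since $\sigma\ge0$, the relevant power multiplier is at most $\lambda/P$. By (14), the corresponding force multiplier is at least $\nu_0$. Hence $|F_{pk}|=F_{\max}$, which proves the first assertion.

**The gap.** At any feasible point, $J-\min J$ is at least the sum of the slacks times their weighted multipliers in $L$. Fix $U'\in(P/F_{\max},U)$ and take a feasible point of Model A.

- If $v_{pk}\le U'$, the restricted check contributes at least $m(U^2-U'^2-O(h))$.
- If $v_{pk}>U'$, the force bound contributes at least $hb_k\nu_0(F_{\max}-P/U')$.

Each quantity is at least $\kappa h$ for a constant $\kappa>0$. At equal journey times, a difference in $J$ is a difference in energy. This proves Theorem 2. ∎

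For necessity in Theorem 1, let $\Gamma>0$ and choose

$$A=B=C=0,\quad M=F_{\max}=V=2,\quad P_t=P_b=U=\eta_t=1,\quad\eta_b=\tfrac12,$$

$$v_0=\tfrac14,\quad G_\pm=\pm\tfrac14,\quad D=10,\quad0<\lambda<\tfrac12\min(\Gamma,1).$$

Both assumptions and (9) hold with $\gamma=\Gamma$, so the scheme is not lossless. ∎

### 3.4 Part 3: third order forces overshoot

The function $\gamma(\cdot)$ is convex and vanishes at $0$ and $b$. A safe scheme therefore has $|a_{jk}/b_k-\frac12|\le\Gamma+\frac12$. The remaining conditions for order three are [16]

$$\sum_jb_j\xi_j=\tfrac12,\qquad\sum_jb_j\xi_j^2=\tfrac13,\qquad\sum_{j,k}b_ja_{jk}\xi_k=\tfrac16.$$

Since $\sum_{j,k}b_jb_k(\xi_j-\xi_k)=0$, they imply

$$\frac16=\sum_{j,k}b_jb_k\Big(\frac{a_{jk}}{b_k}-\frac12\Big)(\xi_j-\xi_k)\le\Big(\Gamma+\frac12\Big)\sum_{j,k}b_jb_k|\xi_j-\xi_k|. \tag{22}$$

The last sum is Gini's mean difference. We use the classical argument that bounds it by the standard deviation [15].

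Sort the nodes increasingly and put $t_j=b_1+\dots+b_{j-1}+b_j/2$. These are the midpoints of a partition of $[0,1]$ into intervals of lengths $b_j$. Hence $\sum b_jt_j=\frac12$ and

$$\sum_jb_j(t_j-\tfrac12)^2=\frac{1-\sum_jb_j^3}{12}\le\frac{1-s^{-2}}{12}.$$

The nodes have variance $1/12$, so the Cauchy–Schwarz inequality gives

$$\sum_{j,k}b_jb_k|\xi_j-\xi_k|=4\sum_jb_j(\xi_j-\tfrac12)(t_j-\tfrac12)\le\tfrac13\sqrt{1-s^{-2}}.$$

With (22), this excludes $s=1$ and proves the bound in Theorem 3.

For equality, put $\rho=s/\sqrt{s^2-1}$ and take

$$b_j=\frac1s,\qquad a_{jk}=\frac{1+\rho\,\operatorname{sign}(j-k)}{2s},$$

with the rows as checks. The nodes $\xi_j=\frac12+\rho(2j-s-1)/(2s)$ have mean $1/2$ and variance $1/12$. Moreover,

$$\sum_{j,k}b_ja_{jk}(\xi_j-\xi_k)=\frac{\rho^2(s^2-1)}{6s^2}=\frac16.$$

The order conditions thus hold, and $\Gamma=(\rho-1)/2$.

By Theorem 1, no safe scheme of order at least three is lossless. The midpoint rule, with $a_{11}=\frac12$, $b_1=1$ and $W=\{\frac12,1\}$, is safe, has order two and has $\Gamma=0$. This completes the proof of Theorem 3. ∎

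**Remark 3.** Safety cannot be omitted from the barrier. Every method with positive weights is lossless with $W=\{b\}$, but its stage speeds may then exceed a constant limit by $O(h)$. Any two of safety, losslessness and order three can be had together, but never all three.

## 4 Numerical Verification on a Case with a Valley

We evaluate the hypotheses of the theorems for the train of [1]. The numbers below come from direct substitution, and no solver is involved.

| Train parameter | Value |
|---|---|
| $M$ | 144 t |
| $F_{\max}$ | 230.81 kN |
| $P_t=P_b$ | 2520 kW |
| $\eta_t,\ \eta_b$ | 0.9, 0.6 |
| $A$ | 3.0016 kN |
| $B$ | 0.072576 kN/(m/s) |
| $C$ | 0.0090321 kN/(m/s)² |

Take $D=3000$ m and $G_\pm=\pm20$ kN, which gives slopes of about 1.4%. Let $V=20$ m/s, $U=15$ m/s and $\lambda=90$ kW. Any initial speed up to 10 m/s may be used, provided it is positive for Hermite–Simpson.

Assumption 1 holds because $R(V)+G_+<28.1$ kN and $-A-G_-<17$ kN, whereas $P/V=126$ kN. The interval in Assumption 2 runs from about 32.3 kW to 1512 kW. For (9), we have

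$$P/F_{\max}<11\text{ m/s},\qquad e_t(BU^2+2CU^3)<86\text{ kW},$$

$$D\min\{A+G_+,-G_--R(U)\}>41\text{ MJ}>32.4\text{ MJ}=MU^2.$$

Since $P(e_t-e_b)=1288$ kW, the remaining condition is $1288\gamma>90$. The next table uses the standard coefficients [16], with the limit imposed at every stage.

| Scheme | Order | Offending ratio $-\gamma$ | $1288\gamma$ | Model B for small $h$ |
|---|---|---|---|---|
| Backward Euler | 1 | none | – | exact |
| Midpoint | 2 | none | – | exact |
| Radau IIA, $s=2$ | 3 | $a_{12}/b_2=-1/3$ | 429.3 | not exact |
| Gauss, $s=2$ | 4 | $a_{12}/b_2=1/2-\sqrt3/3$ | 99.6 | not exact |
| Hermite–Simpson | 4 | $a_{23}/b_3=-1/4$ | 322.0 | not exact |
| Radau IIA, $s=3$ | 5 | $a_{23}/b_3=-(2+3\sqrt6)/25$ | 481.6 | not exact |
| Gauss, $s=3$ | 6 | $a_{12}/b_2=1/2-3\sqrt{15}/20$ | 104.3 | not exact |

In each of the last five cases, the restriction sits at one collocation point near the bottom of the valley. As the mesh is refined, the power required at the offending stage tends to $F_{\max}U\approx3462$ kW, which is 37% above the rating.

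## 5 Conclusions

Under Assumptions 1 and 2, the inequalities $0\le w_k\le b_k$ decide whether a positive-weight scheme keeps the EETC relaxation exact on all sufficiently fine uniform meshes. The backward Euler model of [1] satisfies them, and so does the second-order midpoint model, including for a start from rest. No scheme of higher order satisfies them while imposing the speed limit at every stage. On the lines constructed here, such a scheme has a power violation that does not vanish under refinement and a relaxation gap of at least a constant times $h$, whatever its order.

## References

1. S. Lu, M. Feng, K. Wu. On the exactness of an energy-efficient train control model based on convex optimization. arXiv:2202.06303, 2022.
2. M. Feng, K. Wu, S. Lu. A fast-solved model for energy-efficient train control based on convex optimization. arXiv:2201.10731, 2022.
3. R. Jibrin, S. Hillmansen, C. Roberts, N. Zhao, Z. Tian. Convex optimization of speed and energy management system for fuel cell hybrid trains. arXiv:2109.13833, 2021.
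4. E. Khmelnitsky. On an optimal control problem of train operation. *IEEE Trans. Automat. Control* 45, 2000.
5. A. Albrecht, P. Howlett, P. Pudney, X. Vu, P. Zhou. The key principles of optimal train control, Parts 1 and 2. *Transp. Res. B* 94, 2016.
6. R. Goverde, G. Scheepmaker, P. Wang. Pseudospectral optimal train control. *European J. Oper. Res.* 292, 2021.
7. N. Moehle. Optimal racing of an energy-limited vehicle. arXiv:2306.06419, 2023.
8. Y. Heuts, M. Donkers. A modelling framework for energy-management and eco-driving problems using convex relaxations. arXiv:2405.00447, 2024.
9. S. Ardizzoni, L. Consolini, M. Laurini, M. Locatelli. Hidden convexity property of a speed planning problem. Preprint, 2025 (cited from memory).
10. D. Luo, K. Echigo, B. Açıkmeşe. Revisiting lossless convexification: theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748, 2024.
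11. S. Kiami. Lossless convexification for linear systems with piecewise linear controls. arXiv:2411.18004, 2024.
12. J. Kraaijevanger. Contractivity of Runge–Kutta methods. *BIT* 31, 1991.
13. S. Hajian, M. Hintermüller, S. Ulbrich. Total variation diminishing schemes in optimal control of scalar conservation laws. *IMA J. Numer. Anal.* 39, 2019.
14. W. Hager. Runge–Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.* 87, 2000.
15. G. Glasser. Variance formulas for the mean difference and coefficient of concentration. *J. Amer. Statist. Assoc.* 57, 1962.
16. E. Hairer, S. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993; and E. Hairer, G. Wanner, volume II, 1996.
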